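# Acceleration of memoryless quasi-Newton methods based on spectral-scaling Broyden family: impossible with exact line searches, possible with suitable nearly exact ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memoryless quasi-Newton method of Nakayama, Narushima and Yabe has a Broyden parameter and a scaling parameter. We ask how much can be gained by choosing them well, for smooth uniformly convex functions with condition number $\kappa$. For every large $\kappa$, we construct a function of five variables and an initial point from which, under the exact line search, all positive definite members of the family generate the same iterates and need $\Omega(\kappa\log(1/\varepsilon))$ iterations. For bounded parameters in the convex and preconvex classes, the bound persists for an open set of initial points and every sufficiently accurate line search. In contrast, we give parameters and step sizes, arbitrarily close to the exact step sizes, with which the same formula attains the optimal order $O(\sqrt\kappa\log(1/\varepsilon))$. This method uses the convexity and Lipschitz constants and allows negative Broyden parameters. Its matrices are positive definite, and its steps satisfy the strong Wolfe conditions with a sufficient decrease constant of order $\kappa^{-1/2}$.

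*Mathematics Subject Classification.* Primary: 90C53, 90C25; Secondary: 65K05.

*Key words and phrases.* Memoryless quasi-Newton method, Broyden family, spectral scaling, lower bound, acceleration.

## 1. Introduction

Consider minimizing a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ without constraints. A quasi-Newton method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-H_kg_k\quad(k\ge1),\tag{1}$$
where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In a memoryless method, introduced by Shanno [19], $H_k$ is a single update of the identity matrix. Nakayama, Narushima and Yabe [15] combined this idea with the spectral-scaling Broyden family [2, 3] and obtained
$$H_k=I-\frac{y_{k-1}y_{k-1}^T}{y_{k-1}^Ty_{k-1}}+\hat\gamma_{k-1}\frac{s_{k-1}s_{k-1}^T}{s_{k-1}^Ty_{k-1}}+\theta_{k-1}w_{k-1}w_{k-1}^T,\tag{2}$$
where
$$w_{k-1}=\|y_{k-1}\|\left(\frac{s_{k-1}}{s_{k-1}^Ty_{k-1}}-\frac{y_{k-1}}{y_{k-1}^Ty_{k-1}}\right).$$
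This matrix satisfies $H_ky_{k-1}=\hat\gamma_{k-1}s_{k-1}$, where $\hat\gamma_{k-1}>0$ is the scaling parameter. The values $\theta=0$ and $\theta=1$ give the DFP and BFGS formulas. The ranges $0\le\theta\le1$ and $\theta>1$ are the convex and preconvex classes. The matrix is also positive definite for some negative $\theta$. For the step size we consider the exact line search and the strong Wolfe conditions
$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\tag{3}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{4}$$
where $0<\delta<\sigma<1$.

In [15], sufficient descent and global convergence were proved when $\theta_{k-1}$ stays in a compact subset of $(0,2)$ and $\hat\gamma_{k-1}$ obeys suitable bounds. For nonconvex functions a *safeguard* was added, which replaces $d_k$ by $-g_k$ when the coefficient of $s_{k-1}$ in $d_k$ is not positive. The main scalings tested were
$$\hat\gamma=\theta\,\frac{y^Ty}{s^Ty}\qquad\text{and}\qquad\hat\gamma=\theta\,\frac{s^Ty}{s^Ts}.\tag{5}$$
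Some adaptive preconvex parameters performed better than the BFGS formula, and the search for better choices of both parameters was left open.

We study what this search can achieve in the worst case. On a smooth uniformly convex function with condition number $\kappa$, steepest descent reduces the error in $f$ by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. Accelerated gradient methods need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. This is the best dimension-independent order for methods with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ [17, Theorem 2.1.13], a class that contains (1)–(2).

The closest earlier results are of two kinds. On the negative side, Nemirovsky and Yudin [16] showed that classical nonlinear conjugate gradient (CG) methods are not accelerated. Das Gupta et al. [5] gave upper bounds and computer-assisted bad examples for two CG methods under the exact line search, one of which coincides with (1)–(2) for $\theta=1$. They judged inexact line searches unlikely to improve those methods. Kuruzov et al. [12] constructed a slow orbit for a plane-search method. These examples concern fixed formulas. With full memory, the Broyden parameter does not affect the iterates under the exact line search [6], but with limited memory it does [11]. Hence an example for $\theta=1$ does not cover (2).

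On the positive side, Karimi and Vavasis [10] accelerated a CG method by switching to accelerated gradient steps. The accelerated quasi-Newton methods in [9, 13] maintain a matrix inside a proximal extragradient scheme. To our knowledge, no method of the form (1)–(2) was known to improve on the order of steepest descent.

We prove the following results.

- **The family contains a method of optimal order** (Theorem 3.3). Given the convexity and Lipschitz constants, one can choose positive definite matrices (2) and steps arbitrarily close to the exact ones so that $O(\sqrt\kappa\log(1/\varepsilon))$ iterations suffice. The steps satisfy (3)–(4) for any prescribed $\sigma$ and any $\delta\le1/(3\sqrt\kappa)$, and each costs $O(\log(\kappa/\sigma))$ gradient evaluations. The method does not use the safeguard, and $\theta$ may be negative or large.
- **With the exact line search, no choice of parameters improves on the order of steepest descent** (Theorem 4.3). For large $\kappa$, one function and one initial point defeat all positive definite matrices (2), even if the parameters are chosen with full knowledge of $f$.
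- **For bounded parameters, the lower bound is stable** (Theorem 4.5). Suppose that $0\le\theta\le\Theta$ and $0<\hat\gamma\le\Theta L$, where $L$ is the Lipschitz constant of the gradient. If $\kappa$ is large and $\sigma$ is small in terms of $\Theta$, the bound holds on an open set of initial points for all steps satisfying (4).

Section 2 presents the accelerated method, and Section 3 proves its rate. Section 4 gives the lower bounds, and Section 5 lists the cases that remain open.

## 2. Accelerated memoryless quasi-Newton method based on the Broyden family

We work under the following assumption.

**Assumption 1.** There are constants $0<\mu\le L$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

We write $\kappa=L/\mu$, and denote the minimizer and minimum by $x^*$ and $f^*$. By increasing $L$ if necessary, we take $\kappa\ge4$. We also assume $g_0\ne0$.

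Within one iteration, we write $x,g,d,s,y$ for $x_k,g_k,d_k,s_k,y_k$, and $x_+,g_+,d_+,H$ for the quantities with index $k+1$. Define
$$t=\frac{s^Tg_+}{s^Ty},\qquad p=g_+-ty.$$
Then $s^Tp=0$, $g=p-(1-t)y$ and $w^Tg_+=-y^Tp/\|y\|$. Hence (2) gives
$$d_+=-p+(1-\theta)\frac{y^Tp}{y^Ty}\,y+\left(\theta\frac{y^Tp}{s^Ty}-\hat\gamma t\right)s.\tag{6}$$
Under the exact line search, $t=0$ and $\hat\gamma$ has no effect. If $t\neq0$, however small, $\hat\gamma$ moves the coefficient of $s$ by any amount in one direction. The next proposition describes directions that can be obtained in this way.

**Proposition 2.1.** *Let $s^Ty>0$ and $z=-p+\zeta y+\beta s$. Suppose that one of the following holds:*

(a) $\zeta=0$; (b) $\zeta<0$ *and* $y^Tp>0$; (c) $-p^Tz>\|z\|^2$.

*Set $\theta=1$ if $\zeta=0$, and $\theta=1-\zeta\,y^Ty/y^Tp$ otherwise. Then $\theta$ is well defined. For every $\hat\gamma>0$, the matrix $H$ is positive definite and*
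$$-Hg_+=z+r,\qquad r=-\frac{y^Tz+\hat\gamma s^Tg_+}{s^Ty}\,s.\tag{7}$$

*Proof.* If $y^Tp=0$, then $-p^Tz=\|p\|^2$, which implies $\|p\|\le\|z\|$ and excludes (c). Thus $\theta$ is well defined. By (6), $-Hg_+-z$ is a multiple of $s$. The relation $y^THg_+=\hat\gamma s^Tg_+$ determines the multiple and gives (7).

In cases (a) and (b) we have $\theta\ge1$. The matrices $I-yy^T/y^Ty$, $\hat\gamma ss^T/s^Ty$ and $\theta ww^T$ are then positive semidefinite. The first two have no common nonzero null vector, so $H$ is positive definite.

In case (c), $y^Tp\ne0=s^Tp$, so $s$ and $y$ are independent. Let $\Pi$ be the orthogonal projector onto their span. Since $y,w$ is an orthogonal basis of this span,
$$H=(I-\Pi)+\hat\gamma\frac{ss^T}{s^Ty}+\left(\theta+\|w\|^{-2}\right)ww^T.$$
We have $p^THp=p^THg_+=-p^Tz$ and $(I-\Pi)p=-(I-\Pi)z$. Therefore
$$\left(\theta+\|w\|^{-2}\right)(w^Tp)^2\ge-p^Tz-\|z\|^2>0.$$
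Thus $\theta+\|w\|^{-2}>0$. Since $s,w$ is also a basis of the span, $H$ is positive definite. $\square$

Geometric descent [1, 7] alternates between a gradient step and a line search toward an auxiliary point $v$. We imitate these two steps, updating $v$ as in Nesterov's estimate sequences [17]. The obstacle is that a gradient step erases $v$ from the vectors available to (6). We therefore tilt the gradient step, so that $v$ can be recovered from it. Each iteration has a label G (gradient) or M (momentum), and we maintain that
$$d\ \text{ is a positive multiple of }\ \begin{cases}-g-\frac\mu4(v-x)&\text{under label G},\\ v-x&\text{under label M}.\end{cases}\tag{8}$$
Let $\bar\alpha$ be the exact step size along $d$, and put $\bar s=\bar\alpha d$ and $\bar x=x+\bar s$.

**Algorithm 1.**

*Step 0.* Choose $0<\tau\le1/(3\kappa)$ and set $\lambda=\kappa^{-1/2}$. Start with $x=v=x_0$, $d=-g_0$ and label G.

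*Step 1.* Find two trial step sizes with $0<\alpha'<\bar\alpha<\alpha''\le(1+\tau)\alpha'$.

*Step 2.* Set $v_+=(1-\lambda)v+\lambda(x-g/\mu)$ under label G, and $v_+=v$ under label M. At each trial step, compute $x_+,g_+,s,y,t,p$ and
$$m_+=v_+-x_+,\qquad z_M=\frac{\mu}{4-3\lambda}\,m_+.$$
Define $z$ and $\zeta$ at both trial steps by the first applicable case in the table.

| Case | Condition | $z$ | $\zeta$ | Next label |
|---|---|---|---|---|
| 1 | the label is M | $-p-\frac\mu4m_+$ | $0$ | G |
| 2 | $-p^Tz_M>z_M^Tz_M$ at both trial steps | $z_M$ | $1-t$ | M |
| 3 | $y^Tp>0$ at both trial steps | $-\frac4{3\lambda}\left(g_++\frac\mu4m_+\right)$ | $1-t-\frac4{3\lambda}$ | G |
| 4 | otherwise | $-p$ | $0$ | G |

*Step 3.* At each trial step, take $\theta$ from Proposition 2.1 and set $\hat\gamma=\max\{\mu,\,-y^Tz/s^Tg_+\}$. Accept a trial step for which $\|r\|$ in (7) is smallest, and set $d_+=-Hg_+$.

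*Step 4.* Set
$$v_{\rm new}=x_++\begin{cases}-\frac4\mu(g_++d_+)&\text{in Cases 1 and 4},\\[2pt] \frac{4-3\lambda}\mu\,d_+&\text{in Case 2},\\[2pt] -\frac4\mu\left(g_++\frac{3\lambda}4d_+\right)&\text{in Case 3}.\end{cases}$$
Return to Step 1 with $(x,d,v)=(x_+,d_+,v_{\rm new})$ and the next label.

By Step 4, $v$ is determined by $x,g,d$ and the case number. No additional vector has to be carried between iterations.

**Proposition 2.2.** *Under Assumption 1, Algorithm 1 is a well-defined method of the form (1)–(2), and every $H_k$ is positive definite. Both trial steps satisfy $|t|\le\frac32\kappa\tau$, condition (3) for $\delta\le1/(3\sqrt\kappa)$, and condition (4) for $\sigma\ge\kappa\tau$. Each iteration needs $O(\log(\kappa/\tau))$ gradient evaluations.*

*Proof.* Assume inductively that $g^Td<0$ and that (8) holds. Assumption 1 gives
$$\mu\bar\alpha\|d\|^2\le|g^Td|\le L\bar\alpha\|d\|^2.$$
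Thus $\bar\alpha$ lies in a known interval whose endpoints have ratio $\kappa$. Bisection on the sign of the directional derivative reduces the ratio to $(1+\tau)^{1/3}$ in $O(\log(\kappa/\tau))$ evaluations. Moving both endpoints outward by the factor $(1+\tau)^{1/3}$ completes Step 1.

Each trial step has $0<\|s-\bar s\|\le\tau\|\bar s\|$. Hence
$$0<|g_+^Td|\le L\tau\bar\alpha\|d\|^2\le\kappa\tau|g^Td|,\qquad f(x_+)\le f(\bar x)+\tfrac L2\tau^2\|\bar s\|^2.\tag{9}$$
This gives (4) and $0<|t|\le\frac32\kappa\tau\le\frac12$. The decrease $f(x)-f(\bar x)$ is at least $\frac\mu2\|\bar s\|^2$ and at least $(g^T\bar s)^2/(2L\|\bar s\|^2)$. It is therefore at least their geometric mean $|g^T\bar s|/(2\sqrt\kappa)$. By (9),
$$f(x)-f(x_+)\ge(1-\kappa\tau^2)\bigl(f(x)-f(\bar x)\bigr)\ge\frac{1-\kappa\tau^2}{1+\tau}\cdot\frac{|g^Ts|}{2\sqrt\kappa}\ge\frac{|g^Ts|}{3\sqrt\kappa}.$$

It remains to check that Proposition 2.1 applies. Let $\equiv$ denote equality up to a multiple of $s$. In Case 1, (8) gives $m_+\equiv0$. Thus (a) holds in Cases 1 and 4. Under label G, (8) gives $v-x\equiv-4g/\mu$. Since $m_+=(1-\lambda)(v-x)-\lambda g/\mu-s$, we obtain
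$$z_M\equiv-g=-p+(1-t)y.\tag{10}$$
Thus (c) holds in Case 2 with the stated $\zeta$. In Case 3, (10) gives $g_++\frac\mu4m_+\equiv y+\frac{3\lambda}4g$, so that $z\equiv-p+\zeta y$ with the stated $\zeta$. Here $\zeta<0$ because $\lambda\le\frac12$, and (b) holds.

Consequently $H$ is positive definite. Since $t\neq0$, we have $g_+\ne0$ and $g_+^Td_+<0$. Step 4 restores (8). $\square$

## 3. Convergence rate

In this section, the constants in $O(\cdot)$ are absolute. We use the functions
$$\Psi(x,v)=f(x)-f^*+\frac\mu2\|v-x^*\|^2,\qquad P(x,v)=\nabla f(x)^T(v-x)+\frac\mu2\|v-x\|^2.$$
The first lemma is the usual estimate for accelerated methods, with an extra term for the tilt in (8).

**Lemma 3.1.** *Suppose that Assumption 1 holds. If an iteration with label G starts with $\Psi(x,v)\le E$ and $P(x,v)\ge-E/8$, then $\Psi(\bar x,v_+)\le(1-\frac34\lambda)E$.*

*Proof.* Put $m=v-x$. Expanding the square gives
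$$\begin{aligned}\frac\mu2\|v_+-x^*\|^2={}&\frac\mu2\left[(1-\lambda)\|v-x^*\|^2+\lambda\|x-x^*\|^2-\lambda(1-\lambda)\|m\|^2\right]\\&-\lambda g^T\bigl((1-\lambda)m+x-x^*\bigr)+\frac{\|g\|^2}{2L}.\end{aligned}$$
By (8), the point $x-(g+\frac\mu4m)/L$ lies on the search line. Hence
$$f(\bar x)\le f(x)-\frac{\|g\|^2}{2L}+\frac{\mu^2\|m\|^2}{32L}.$$
Adding these relations and using $g^T(x-x^*)\ge f(x)-f^*+\frac\mu2\|x-x^*\|^2$, we get
$$\Psi(\bar x,v_+)\le(1-\lambda)\Psi(x,v)-\lambda(1-\lambda)P(x,v)+\frac{\lambda^2\mu\|m\|^2}{32}.$$
Since $\mu\|m\|^2\le4E$ and $\lambda\le\frac12$, the right side is at most $(1-\lambda+\frac\lambda8+\frac\lambda{16})E$. $\square$

The second lemma controls the error $r$ in (7). This is where a trial step on each side of $\bar\alpha$ is needed.

**Lemma 3.2.** *Suppose that Assumption 1 holds and $\tau\le\kappa^{-4}$. If an iteration starts with $\Psi(x,v)\le E$, then the accepted point satisfies*
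$$\Psi(x_+,v_{\rm new})\le\Psi(\bar x,v_+)+O(\kappa^3\tau E).\tag{11}$$
*If the next label is G, then also*
$$P(x_+,v_{\rm new})\ge-O(\kappa^4\tau E).\tag{12}$$

*Proof.* Put $D=\sqrt{E/\mu}$. The points $x,\bar x,v$ lie within $\sqrt2D$ of $x^*$. Moreover $\lambda\|g\|/\mu\le\sqrt2D$, because $\|g\|^2\le2LE$. At both trial steps we therefore have
$$\|s\|+\|m_+\|=O(D),\quad\|g_+\|=O(LD),\quad\|g_+-p\|=O(\kappa\tau LD),\quad\|z\|=O(\sqrt\kappa LD).$$
From one trial step to the other, $x_+$ and $m_+$ change by at most $\tau\|\bar s\|$, and $g_+$ and $y$ change by at most $L\tau\|\bar s\|$. Hence $z$ changes by $O(\kappa\tau LD)$. Since $\|y\|\le2L\|\bar s\|$, the number $y^Tz$ changes by at most $J=O(\kappa\tau L^2D\|\bar s\|)$.

We claim that one trial step satisfies
$$|y^Tz+\hat\gamma s^Tg_+|\le J+\mu|s^Tg_+|.$$
If $-y^Tz/s^Tg_+\ge0$ at some trial step, then $\hat\gamma$ differs from this quotient by at most $\mu$, and the claim follows. Otherwise $\hat\gamma=\mu$, and $y^Tz$ has the sign of $s^Tg_+$ at both trial steps. These two signs are opposite, so $|y^Tz|\le J$, and the claim follows again.

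Since $s^Ty\ge\mu\|s\|^2$, that trial step has
$$\|r\|\le\frac{J}{\mu\|s\|}+\mu|t|\,\|s\|=O(\kappa^2\tau LD),$$
and the final bound also holds for the accepted step. Substituting $d_+=z+r$ in Step 4 gives
$$v_{\rm new}=v_++O(\kappa^3\tau D)\ \text{ in Cases 1–3},\qquad v_{\rm new}=x_++O(\kappa^3\tau D)\ \text{ in Case 4}.\tag{13}$$

In Case 4, one trial step has $y^Tp\le0$. There (10) gives $-p^Tz_M\ge\|p\|^2$, so $\|p\|\le\|z_M\|\le\frac\mu2\|m_+\|$. It follows that
$$\|x_+-x^*\|\le\frac{\|g_+\|}\mu\le\frac12\|v_+-x^*\|+\frac12\|x_+-x^*\|+O(\kappa^2\tau D).$$
Thus $\|x_+-x^*\|\le\|v_+-x^*\|+O(\kappa^2\tau D)$ at that trial step, and hence at both. Together with (13), this shows in all four cases that
$$\|v_{\rm new}-x^*\|\le\|v_+-x^*\|+O(\kappa^3\tau D).$$
Since $\|v_+-x^*\|=O(D)$, this estimate and (9) give (11).

In Case 4, (12) follows directly from (13). In Cases 1 and 3, at least one trial step satisfies
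$$p^Tm_++\frac\mu2\|m_+\|^2\ge0.$$
Indeed, $p^Tm_+=0$ in Case 1, and in Case 3 the test of Case 2 has failed. Replacing $p$ and $m_+$ by the accepted $g_+$ and $v_{\rm new}-x_+$ changes the left side by $O(\kappa^3\tau LD^2)=O(\kappa^4\tau E)$. This proves (12). $\square$

**Theorem 3.3.** *There is an absolute constant $\tau_0\in(0,1]$ with the following property. Suppose that Assumption 1 holds with $\kappa\ge4$, and let $0<\sigma<1$ and $0<\tau\le\min\{\tau_0\kappa^{-4},\sigma/\kappa\}$. Then Algorithm 1 satisfies*
$$f(x_k)-f^*\le2\left(1-\frac1{2\sqrt\kappa}\right)^{\lfloor k/2\rfloor}\bigl(f(x_0)-f^*\bigr)\qquad\text{for all }k\ge0.$$
*Its matrices (2) are positive definite. Its step sizes differ from the exact ones by a relative error of at most $\tau$, and they satisfy (3)–(4) for every $\delta\le1/(3\sqrt\kappa)$.*

*Proof.* By Proposition 2.2, only the rate remains to be shown. Put $E_j=2(1-\lambda/2)^j(f(x_0)-f^*)$, and number the iterations with label G by $j=0,1,\dots$. We claim that the $j$-th one starts with $\Psi\le E_j$ and $P\ge-E_j/8$. This holds for $j=0$, since $v=x_0$.

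Assume the claim for $j$, and apply the two lemmas with $E=E_j$. For small $\tau_0$, the error terms in (11) and (12) are at most $\lambda E_j/8$ and $E_j/16$, respectively. After one iteration we thus have $\Psi\le(1-\frac58\lambda)E_j$.

If the label is now M, then in the next iteration $v_+=v$ and $\Psi(\bar x,v_+)\le\Psi(x,v)$. By (11), that iteration increases $\Psi$ by at most $\lambda E_j/8$, and it ends with label G. In either case the next iteration with label G starts with $\Psi\le E_{j+1}$. By (12), it also has $P\ge-E_j/16\ge-E_{j+1}/8$. This proves the claim.

The $j$-th iteration with label G has index at most $2j$, and $f(x_k)$ is decreasing. The bound follows. $\square$

## 4. Lower bounds

If $s^Tg_+=y^Tg_+=0$, then (6) gives $d_+=-g_+$ for all parameters. This is an exact form of the automatic restart that Powell [18] observed in CG methods. Suppose next that $d=-g$ and that the step is exact. With $Q=\|g\|^2$ and $Q_+=\|g_+\|^2>0$, formula (6) becomes
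$$d_+=-\phi\left(g+\frac Q{Q_+}\,g_+\right),\qquad\phi=\frac{Q_+(Q+\theta Q_+)}{Q(Q+Q_+)}.\tag{14}$$
The parameters affect only the scalar $\phi$. We construct a function on which these two situations alternate forever, and we choose its curvature so that the alternation is stable.

Rotating self-similar orbits go back to Crowder and Wolfe [4]. Smoothing a nonsmooth convex interpolant is standard in worst-case analysis [20], and stable cycles were used for the heavy-ball method in [8].

### 4.1. Construction of the objective function

Write $\mathbb R^5=\mathbb Re\oplus V$, where $e$ is a unit vector and $V=e^\perp$ is identified with $\mathbb C^2$. Let $R$ fix $e$ and multiply $V$ by $\exp(2\pi i/3)$. Then $R^3=I$ and $I+R+R^2=3ee^T$.

Let $\eta>0$ be small, put $\rho=1-\eta$, and let $\chi$ be a constant to be fixed below. Define
$$a=(1;\sqrt5,0),\qquad b=(b_e;b',b''),\qquad c=a+\frac b{4\rho},$$
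where
$$b_e=1+\chi\eta,\qquad b'=-\frac{b_e}{\sqrt5}+i\,\frac{12\rho-3b_e}{\sqrt{15}},\qquad b''=\sqrt{24\rho-b_e^2-|b'|^2}.$$
At $\eta=0$ we have $b''=\sqrt{87/5}$, so $b$ is smooth in $\eta$ near zero. By construction,
$$\|a\|^2=6,\quad a^TRa=-\tfrac32,\quad a^Tb=0,\quad(Ra)^Tb=6\rho,\quad\|b\|^2=24\rho.\tag{15}$$

The intended iterates and gradients are
$$\bar x_0=(I-\rho R)^{-1}\left(\tfrac14a+c\right),\qquad\bar x_1=\bar x_0-\tfrac14a,\qquad\bar x_{k+2}=\rho R\bar x_k,$$
$$\bar g_0=a,\qquad\bar g_1=b,\qquad\bar g_{k+2}=\rho R\bar g_k.$$
The steps $\bar s_k=\bar x_{k+1}-\bar x_k$ begin with $\bar s_0=-a/4$ and $\bar s_1=-c$. From (15) we get
$$\bar g_{k+1}^T\bar s_k=0\quad(k\ge0),\qquad\bar g_k^T(\bar g_k-\bar g_{k-1})=0\quad(k=2,4,\dots).\tag{16}$$
Put $T=e^T\bar x_0$. As $\eta\to0$, we have $\eta T\to3/2$. The $V$-component of $\bar x_0$ has a finite limit, independent of $\chi$.

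Our function will be positively homogeneous of degree two, so its value at $\bar x_k$ must be $\bar f_k=\frac12\bar g_k^T\bar x_k$. We have $\bar f_0-\bar f_2=(1-\rho^2)\bar f_0\to3/2$. Also, $\bar f_0-\bar f_1=\frac12(a-b)^T\bar x_0$ tends to $-\frac34\chi$ plus a constant independent of $\chi$. We fix $\chi$ so that
$$\bar f_0-\bar f_1\to\tfrac12,\qquad\bar f_1-\bar f_2\to1.\tag{17}$$
Let $a_j,b_j,c_j$ denote the values of $R^ja,R^jb,R^jc$ at $\eta=0$. The next lemma shows that the data are compatible with convexity.

**Lemma 4.1.** *For distinct $i,j\in\{0,\dots,5\}$, the number $\Gamma_{ij}=\bar f_j-\bar f_i-\bar g_i^T(\bar x_j-\bar x_i)$ has a limit of at least $1/2$ as $\eta\to0$.*

*Proof.* From (15) and $I+R+R^2=3ee^T$, we obtain
$$a_0^T(a_0,a_1,a_2)=\left(6,-\tfrac32,-\tfrac32\right),\qquad a_0^T(c_0,c_1,c_2)=\left(6,-\tfrac94,0\right),$$
$$b_0^T(a_0,a_1,a_2)=(0,6,-3),\qquad b_0^T(c_0,c_1,c_2)=\left(6,\tfrac{27}8,-\tfrac{45}8\right).$$
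Define $\Gamma_{ij}$ by the same formula for all indices. For $j>i$,
$$\Gamma_{ij}=\sum_{k=i}^{j-1}\left(\bar f_{k+1}-\bar f_k-\bar g_i^T\bar s_k\right).$$
By (17), the limits for $j=i+1,\dots,i+6$ are
$$1,\ 6,\ \tfrac{41}8,\ \tfrac{15}8,\ 1,\ 0\quad(i=0),\qquad\qquad5,\ 6,\ \tfrac{67}8,\ \tfrac{57}8,\ \tfrac12,\ 0\quad(i=1).$$
The limiting summands have period six and sum to zero over a period. Hence the limit of $\Gamma_{ij}$ has period six in $j$. The identity $\Gamma_{i+2,j+2}=\rho^2\Gamma_{ij}$ covers the other values of $i$. $\square$

We next choose the directions in which $f$ will have large curvature. Since $b''\ne0$, the vectors $e,a_0,a_1,c_0,c_1$ form a basis. Also, $\sum_ja_j$ and $\sum_jc_j$, taken over $j=0,1,2$, are multiples of $e$. Hence there are $n_0,n_1\in V$ with
$$\begin{aligned}n_0^T(a_0,a_1,a_2)&=(2,-5,3),&\qquad n_0^T(c_0,c_1,c_2)&=(0,-4,4),\\ n_1^T(a_0,a_1,a_2)&=(1,0,-1),&n_1^T(c_0,c_1,c_2)&=(0,0,0).\end{aligned}\tag{18}$$
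Put $n_{k+2}=Rn_k$. Set $\mu=1/(2T)$ and $\ell=100$. For $0\le j\le5$, define
$$q_j=\bar g_j-\mu\bar x_j,\qquad\xi_j=\bar x_j-\frac{q_j}\ell,\qquad T_j=q_j^T\xi_j,\qquad\hat n_j=n_j-\frac{n_j^T\xi_j}{e^T\xi_j}\,e.$$
Then $q_j=O(1)$, $T_j/T\to1/2$, $\hat n_j=n_j+O(\eta)$ and $\hat n_j^T\xi_j=0$. With a small constant $\delta_0>0$, let
$$N(\xi)=\max\left\{0,\ \max_{0\le j\le5}\frac{q_j^T\xi+\delta_0|\hat n_j^T\xi|}{\sqrt{T_j}}\right\},$$
$$f(x)=\frac\mu2\|x\|^2+\min_\xi\left\{\frac12N(\xi)^2+\frac\ell2\|x-\xi\|^2\right\}.\tag{19}$$

**Lemma 4.2.** *There are constants $\delta_0,r_0>0$ such that the following holds for all small $\eta$. The function (19) satisfies Assumption 1 with $L=\ell+\mu$, is positively homogeneous of degree two, and has $f^*=0$. For $0\le k\le12$ and $\|h\|\le r_0$,*
$$\nabla f(\bar x_k+h)=\bar g_k+\ell\,\frac{n_k^Th}{\|n_k\|^2}\,n_k+O(\eta\|h\|).\tag{20}$$
*Moreover, $\nabla f(\bar x_k)=\bar g_k$ and $f(\bar x_k)=\bar f_k$ for all $k\ge0$.*

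*Proof.* The function $F=\frac12N^2$ is convex, nonnegative and positively homogeneous of degree two. The minimum in (19) is its Moreau envelope. This envelope is convex, has an $\ell$-Lipschitz gradient, and has gradient $q$ at $\xi+q/\ell$ whenever $q\in\partial F(\xi)$ [14]. The first assertions follow.

A direct expansion gives
$$\tfrac12(T_i+T_j)-q_i^T\xi_j=\Gamma_{ij}-\frac\mu2\|\bar x_i-\bar x_j\|^2-\frac1{2\ell}\|q_i-q_j\|^2.$$
Since $T_j=2\bar f_j-\mu\|\bar x_j\|^2-\|q_j\|^2/\ell$, we have $T_i-T_j=O(1)$. Thus $\sqrt{T_iT_j}=\frac12(T_i+T_j)+O(\eta)$. By (15), the limit of $\|q_i-q_j\|^2$ is at most $96$. Lemma 4.1 now gives, for small $\eta$,
$$\sqrt{T_iT_j}-q_i^T\xi_j\ge\frac1{100}\qquad(i\ne j).$$
Also $\hat n_i^T\xi_j=\hat n_i^T(\xi_j-\xi_i)=O(1)$. We can therefore fix $\delta_0,r_1>0$, independently of $\eta$, so that the $j$-th term attains the maximum in $N$ on the ball of radius $r_1$ about $\xi_j$.

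Let $u\perp\hat n_j$ and $\|u\|<r_1$. Then
$$\partial F(\xi_j+u)=\left(1+\frac{q_j^Tu}{T_j}\right)\bigl(q_j+[-\delta_0,\delta_0]\,\hat n_j\bigr).$$
For $|\nu|\le\delta_0/2$, this set contains $q=q_j+q_jq_j^Tu/T_j+\nu\hat n_j$. Hence the envelope has gradient $q$ at $\bar x_j+h$, where
$$h=u+\frac1\ell\left(\nu\hat n_j+\frac{q_jq_j^Tu}{T_j}\right).$$
This linear map is an $O(\eta)$ perturbation of the isomorphism $(u,\nu)\mapsto u+\nu\hat n_j/\ell$. So every $h$ in a ball of fixed radius is obtained, with $u=O(\|h\|)$ and $\nu=\ell n_j^Th/\|n_j\|^2+O(\eta\|h\|)$.

Adding $\mu(\bar x_j+h)$ to $q$ proves (20) for $k\le5$. The remaining assertions follow from $\bar x_{k+6}=\rho^3\bar x_k$, homogeneity and Euler's identity. $\square$

The ratio $\kappa=L/\mu=1+200T$ is continuous in $\eta$, and $\kappa\eta\to300$. Thus $\kappa$ takes every sufficiently large value.

### 4.2. Exact line search

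**Theorem 4.3.** *For every sufficiently large $\kappa$, consider the function (19) with $L/\mu=\kappa$, and let $x_0=\bar x_0$. Every method (1)–(2) with positive definite matrices and the exact line search generates $x_k=\bar x_k$, and*
$$f(x_k)-f^*\ge\frac12\left(1-\frac{400}\kappa\right)^k\bigl(f(x_0)-f^*\bigr)\qquad\text{for all }k\ge0.\tag{21}$$
*The same holds with the safeguard if all $\theta_k>0$. The steps satisfy (3)–(4) for every $\delta\le1/10$ and every $\sigma$.*

*Proof.* Suppose that $k$ is even, $x_k=\bar x_k$ and $d_k=-\bar g_k$. Then $d_k$ is a positive multiple of $\bar s_k$, and (16) gives $x_{k+1}=\bar x_{k+1}$.

In (14) we now have $Q/Q_+=1/(4\rho)$. Also $\phi>0$, because $d_{k+1}$ is a descent direction. Thus $d_{k+1}$ is a positive multiple of $\bar s_{k+1}$. If $\theta_k>0$, the coefficient of $s$ in (6) is positive, so the safeguard is inactive. By (16) and (6), we obtain $x_{k+2}=\bar x_{k+2}$ and $d_{k+2}=-\bar g_{k+2}$, which completes the induction.

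We have $\bar f_{k+2}=\rho^2\bar f_k$, while $\bar f_1/\bar f_0\to1$ and $\kappa\eta\to300$. This gives (21). By (17), the ratios $(\bar f_k-\bar f_{k+1})/|\bar g_k^T\bar s_k|$ tend to $1/3$ for even $k$ and to $1/6$ for odd $k$. This gives (3), and (4) is trivial. $\square$

In particular, no rule for the parameters can guarantee acceleration under every line search satisfying (3)–(4) with $\delta\le1/10$.

### 4.3. Inexact line searches

Fix $\Theta\ge1$. We now allow any step sizes satisfying (4), and any parameters such that, for all $k\geq1$,
$$|\theta_{k-1}|\le\Theta,\qquad0<\hat\gamma_{k-1}\le\Theta L,\qquad g_k^Td_k\le-\frac{\|g_k\|^2}\Theta\ \text{ whenever }\theta_{k-1}<0.\tag{22}$$
The safeguard may be used if all $\theta_k\ge1/\Theta$. In this subsection, the constants in $O(\cdot)$ depend only on $\Theta$.

The vectors (18) were chosen so that, for all such parameters, first-order errors transverse to $e$ disappear within twelve iterations.

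**Lemma 4.4.** *Let $\omega>0$ be sufficiently small in terms of $\Theta$, and let $\eta,\sigma\le\omega^2$. Apply the method to (19) under (4) and (22), starting from any pair $(x_0,d_0)$ with*
$$\|x_0-\bar x_0\|\le\omega,\qquad\|d_0+g_0\|\le\omega.\tag{23}$$
*Then $h_k=x_k-\bar x_k=O(\omega)$ for $k\le12$. Moreover, $d_{12}+g_{12}$ and the $V$-component of $h_{12}$ are $O(\omega^2)$.*

*Proof.* We write $\doteq$ for equality up to $O(\omega^2)$. In such relations, $\bar g_k$ and $\bar s_k$ may be replaced by their values at $\eta=0$. As long as $h_k=O(\omega)$, (20) gives
$$g_k\doteq\bar g_k+\nu_kn_k,\qquad\nu_k=\ell\,\frac{n_k^Th_k}{\|n_k\|^2}.$$

*(i) The line search.* Suppose that $h_k=O(\omega)$ and that $d_k$ is a positive multiple of $\bar s_k+u_k$ with $u_k=O(\omega)$. This holds for $k=0$. For $\psi$ in a small fixed interval about zero, (16) and (20) give
$$\frac{d}{d\psi}f\bigl(x_k+(1+\psi)(\bar s_k+u_k)\bigr)=\ell\,\frac{(n_{k+1}^T\bar s_k)^2}{\|n_{k+1}\|^2}\,\psi+O(\omega).$$
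By (18), $n_{k+1}^T\bar s_k\doteq-\frac14$ for even $k$, and $n_{k+1}^T\bar s_k\doteq-4$ for odd $k$. The derivative is increasing on the whole line. Hence (4) forces the accepted value $\psi_k$ to be $O(\omega)$. It follows that $h_{k+1}=O(\omega)$ and
$$h_{k+1}\doteq h_k+u_k+\psi_k\bar s_k,\qquad\nu_{k+1}\,n_{k+1}^T\bar s_k+\bar g_{k+1}^Tu_k\doteq0.\tag{24}$$

*(ii) The next direction.* By (4), $t\doteq0$. Thus (6) and (22) give
$$d_{k+1}\doteq-g_{k+1}+y_k^Tg_{k+1}\left((1-\theta_k)\frac{y_k}{y_k^Ty_k}+\theta_k\frac{s_k}{s_k^Ty_k}\right),\tag{25}$$
where both denominators are bounded away from zero. By the symmetry $R$ of the limiting data, it suffices to examine $k=0$ and $k=1$.

For $k=0$, (25) gives $d_1=-\frac45(1+4\theta_0)c_0+O(\omega)$. The factor $\frac45(1+4\theta_0)$ is bounded below by a positive constant depending on $\Theta$. This is clear for $\theta_0\ge0$, and it follows from $b_0^Tc_0=6$ and the last condition in (22) otherwise. Thus we may take $u_1=O(\omega)$. If $\theta_0\ge1/\Theta$, the coefficient of $s_0$ in (6) is $16\theta_0+O(\omega)>0$, so the safeguard is inactive.

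For $k=1$, (18) and $b_j=4(c_j-a_j)$ give $n_2^Ta_1=2$, $n_2^Tb_0=4$ and $n_1^Ta_1=0$. Hence
$$y_1^Tg_2\doteq\nu_2\,n_2^T(2a_1-b_0)-\nu_1\,n_1^Ta_1=0.$$
Therefore $d_2\doteq-g_2$, with or without the safeguard, and we may take $u_2=O(\omega)$.

By induction, $h_k=O(\omega)$ for $k\le12$, and $d_k\doteq-g_k$ for $k=2,4,\dots,12$.

*(iii) The gradient errors vanish.* Let $k\in\{2,4,\dots,10\}$. To simplify notation, we use the symmetry to relabel $k,k+1,k+2$ as $0,1,2$. Since $d_0\doteq-g_0$, we may take $u_0\doteq-\nu_0n_0/4$. By (18), $n_0^Tb_0=-8$ and $n_1^Tb_0=-4$. Thus (24) gives $\nu_1\doteq8\nu_0$, and
$$\|g_0\|^2\doteq6+4\nu_0,\qquad\|g_1\|^2\doteq24-64\nu_0,\qquad\frac{\|g_0\|^2}{\|g_1\|^2}\doteq\frac14+\frac56\nu_0.$$
Since $d_0\doteq-g_0$ and $g_1^Tg_0\doteq0$, (25) shows that (14) holds up to $O(\omega^2)$. By (ii), its factor $\phi$ is bounded away from zero. We may therefore take
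$$u_1\doteq-\nu_0\left(n_0+2n_1+\tfrac56b_0\right).$$
Now $a_1^T(n_0+2n_1+\frac56b_0)=-5+0+5=0$, so (24) gives $\nu_2\doteq0$.

Returning to the original indices, we conclude that $\nu_k\doteq0$ for $4\le k\le12$, and that $u_k\doteq0$ for $4\le k\le11$.

*(iv) The position errors vanish.* For $6\le k\le11$ we now have
$$h_{k+1}\doteq h_k+\psi_k\bar s_k,\qquad n_{k+1}^Th_{k+1}\doteq0.$$
Up to a multiple of $e$, write $h_6=\sum_{j=0}^2(A_ja_j+C_jc_j)$ with coefficients of size $O(\omega)$. Up to $O(\omega^2)$, the six steps change only $A_0,C_0,A_1,C_1,A_2,C_2$, one at a time and in this order.

By (18), the first step sets $A_0\doteq A_2$, and the third sets $A_1\doteq A_0$. The three coefficients $A_j$ then agree, so their contribution is a multiple of $e$ up to $O(\omega^2)$. The fourth step sets $C_1\doteq C_0$, the fifth preserves $A_2\doteq A_1$, and the sixth sets $C_2\doteq C_1$. Hence $h_{12}$ is a multiple of $e$ up to $O(\omega^2)$. $\square$

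**Theorem 4.5.** *For every $\Theta\ge1$ there are $\sigma_0,\kappa_0,\omega>0$ with the following property. Let $\kappa\ge\kappa_0$, let $f$ be the function (19) with $L/\mu=\kappa$, and let $\|x_0-\bar x_0\|<\omega$. Then (21) holds for every run of (1)–(2) whose parameters satisfy (22) and whose steps satisfy (4) with $\sigma\le\sigma_0$. The same holds with the safeguard if all $\theta_k\ge1/\Theta$.*

*Proof.* Fix a small $\omega$, put $\sigma_0=\omega^2$, and take $\kappa_0$ so large that $\eta\le\omega^2$. The initial pair satisfies (23). By Lemma 4.4 and $\bar x_{12}=\rho^6\bar x_0$, the number $S=e^Tx_{12}/T$ satisfies $S=\rho^6+O(\omega\eta)$. Hence $S>0$ and $S^2\ge\rho^{13}$.

The vector $x_{12}/S-\bar x_0$ lies in $V$. Since the $V$-component of $\bar x_0$ is bounded, this vector is $O(\omega^2)$. So is $(d_{12}+g_{12})/S$. For small $\omega$, the pair $(x_{12}/S,d_{12}/S)$ therefore satisfies (23).

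The gradient is positively homogeneous of degree one. Dividing all subsequent points and directions by $S$ thus gives another run, with the same matrices (2), that satisfies (4) and (22). Hence the argument can be repeated indefinitely.

It follows that $x_k=S_kx_k'$, where $S_k>0$, $S_k^2\ge\rho^{13k/12}$, and $x_k'$ is within $O(\omega)$ of one of $\bar x_0,\dots,\bar x_{11}$. Both $f(x_k')$ and $f(x_0)$ equal $\bar f_0+O(1)$, and $\bar f_0\to\infty$ as $\eta\to0$. For large $\kappa_0$ we obtain
$$f(x_k)\ge\tfrac12\rho^{13k/12}f(x_0).$$
Finally, $\rho^{13/12}\ge1-\frac{13}{12}\eta\ge1-400/\kappa$, because $\kappa\eta\to300$. $\square$

**Corollary 4.6.** *Let $0<\theta_{\min}\le1$. Consider any rule with $\theta_{\min}\le\theta_k\le2$ and either scaling in (5), with or without the safeguard. Then the conclusion of Theorem 4.5 holds, with $\sigma_0,\kappa_0,\omega$ depending only on $\theta_{\min}$.*

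*Proof.* Assumption 1 implies $s^Ty/s^Ts\le y^Ty/s^Ty\le L$. Apply Theorem 4.5 with $\Theta=\max\{2,1/\theta_{\min}\}$. $\square$

This corollary includes the adaptive preconvex rules that performed best in [15].

## 5. Concluding remarks

We have shown that the memoryless spectral-scaling Broyden family contains a method of the optimal order $\sqrt\kappa\log(1/\varepsilon)$, and that this order is lost for every positive definite choice when the line search is exact. The change is abrupt, since the relative step errors in Theorem 3.3 can be arbitrarily small. Theorem 4.5 shows that such small errors help only if the parameters leave every fixed range (22). For sufficiently accurate line searches, tuning $\theta$ within a fixed compact subset of $(0,2)$, with the scalings (5), cannot improve on the worst-case order of steepest descent.

Algorithm 1 is meant to show what the family can attain, and we make no claim about its practical efficiency. Three questions are not settled here:

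- Is acceleration possible with $\theta\ge0$ and unbounded parameters?
- Is it possible with a constant $\delta$ in (3) that does not depend on $\kappa$?
- Does a lower bound like Theorem 4.5 hold for all Wolfe steps when $\sigma$ is not small?
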